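# A Short Proof of the Running Time of OPIM-C

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

OPIM-C, due to Tang, Tang, Xiao and Yuan (SIGMOD 2018), is an influence maximization algorithm that selects $k$ seeds on one sample, tests them on a second, and doubles both samples when the test fails. Its main theorem states that, for $\delta\le 1/2$, it runs in $O((k\ln n+\ln(1/\delta))(n+m)\varepsilon^{-2})$ expected time under the triggering model, where sampling at a node takes time linear in its in-degree. The original proof combines five deviation events and must first show that the selected seeds are nearly optimal.

This paper proves the theorem for the unmodified algorithm and every $\varepsilon\in(0,1)$ by comparing the two samples directly with each other. We give each seed set a weight whose expectation can be bounded without knowing the set's spread, and show that a failed test forces the selected set to have a large weight. One application of Markov's inequality then replaces all five events. The running-time proof is self-contained and needs neither the approximation guarantee nor Wald's equation.

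## 1 INTRODUCTION

Influence maximization [7] asks for $k$ nodes of a network from which a random diffusion reaches as many nodes as possible in expectation. Scalable algorithms with guarantees typically follow Borgs et al. [1]: they sample *reverse reachable (RR) sets* and greedily pick nodes that meet many of them. The main design question is when to stop sampling. OPIM-C [10] stops once a second, independent sample certifies the desired approximation ratio.

To bound the running time of OPIM-C, one must show that this certificate arrives soon. Tang et al. [10] do so by relating each observed count to its true mean. Some of the resulting errors are relative to the unknown spread of the selected set. This spread must therefore be bounded from below, which puts a complete approximation analysis inside the running-time proof.

We observe that this step can be avoided. The stopping test involves only observed counts. Once these are large, it can fail only if the selected set does noticeably better on the first sample than on the second. For a fixed set, the two counts have the same distribution, so the spread of the set cancels when they are compared.

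Our contributions are as follows.

1. We bound the probability of a weak certificate, at any fixed sample size, by computing a single expectation. (Section 4)
2. We deduce the sample-size bound and the running-time theorem of [10] (Lemma 6.2 and Theorem 6.4 there), under the same assumptions. (Section 5)

The approximation guarantee of OPIM-C is a separate statement that our proof does not use. Appendix A includes its standard proof for completeness. As in [10], that proof requires the last iteration to reach a prescribed sample size, which can take one more doubling than the printed pseudo-code performs. The running-time theorem is proved both with and without this extra doubling.

## 2 PRELIMINARIES

### 2.1 Influence Maximization

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges, and let $d_v$ be the in-degree of $v$. In the *triggering model* [7], each node independently draws a random subset of its incoming edges, which are called *live*. The *spread* $\sigma(S)$ is the expected number of nodes reachable from $S$ along live edges. Given $1\le k\le n$, fix a size-$k$ set $S^o$ of maximum spread, and write

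$$p=\frac{\sigma(S^o)}{n},\qquad K=\ln\binom nk,\qquad \rho=1-\frac1e,\qquad \rho_k=1-\Big(1-\frac1k\Big)^k\ge\rho .$$

A *random RR set* $R$ consists of the nodes that reach a uniformly random root along live edges. A set $S$ meets $R$ exactly when it reaches the root. Hence, as observed in [1],

$$\Pr[S\cap R\ne\emptyset]=\sigma(S)/n. \tag{1}$$

We use the cost model underlying [10, 12]: arithmetic has unit cost, and the live edges into $v$ can be drawn in $O(1+d_v)$ time. This holds, for example, in the independent cascade and linear threshold models. A backward search then generates $R$ in $O(\sum_{v\in R}(1+d_v))$ time.

### 2.2 The OPIM-C Algorithm

**The Certificate.** Let $\mathcal R_1$ and $\mathcal R_2$ be independent collections, each of $\theta$ independent RR sets. The *coverage* $\Lambda_j(S)$ is the number of sets in $\mathcal R_j$ that meet $S$. The *marginal coverage* of $v$ given $S$ is $\Lambda_1(S\cup\{v\})-\Lambda_1(S)$.

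The greedy algorithm builds $\emptyset=S_0\subset S_1\subset\dots\subset S_k=S^*$, each time adding a node of largest marginal coverage. Along the way, it computes

$$B=\min_{0\le j\le k}\big(\Lambda_1(S_j)+\text{the sum of the $k$ largest marginal coverages given }S_j\big),$$

which is denoted $\Lambda_1^u(S^o)$ in [10]. For a parameter $a>0$, let

$$L(x)=x+\tfrac{2a}{3}-\sqrt{2ax+\tfrac{4a^2}{9}},\qquad U(x)=x+a+\sqrt{2ax+a^2}.$$

The *certified ratio* is

$$\alpha=\frac{L(\Lambda_2(S^*))}{U(B)}.$$

This is the quotient of Equations (5) and (13) of [10], with the squares expanded and the common factor $n/\theta$ removed.

**The Algorithm.** Given $\varepsilon,\delta\in(0,1)$, set

$$\theta_0=2\Big(\rho\sqrt{\ln\tfrac6\delta}+\sqrt{\rho\big(K+\ln\tfrac6\delta\big)}\Big)^2,\qquad i_{\max}=\Big\lceil\log_2\frac{n}{\varepsilon^2k}\Big\rceil,\qquad a=\ln\frac{3i_{\max}}{\delta}.$$

> **Algorithm 1: OPIM-C** [10]
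>
> For $i=1,\dots,i_{\max}$:
> 1. Extend $\mathcal R_1$ and $\mathcal R_2$ with new RR sets to size $\theta_i=2^{i-1}\lceil\theta_0\rceil$ each.
> 2. Compute $S^*$, $B$ and $\alpha$.
> 3. If $\alpha\ge\rho-\varepsilon$ or $i=i_{\max}$, return $S^*$.

## 3 EXISTING ANALYSIS REVISITED

The proof in [10, Appendix B] introduces five error parameters and five bad events. Two events concern $\Lambda_1(S^o)$, one concerns $\Lambda_1(S^*)$, and two concern $\Lambda_2(S^*)$. Outside these events, the proof

1. establishes $\sigma(S^*)\ge(\rho-\varepsilon)\sigma(S^o)$;
2. uses this to control the two error parameters that depend on $\sigma(S^*)$;
3. converts $L$ and $U$ into bounds on relative errors; and
4. combines all five errors to obtain $\alpha\ge\rho-\varepsilon$.

Summing over the iterations gives the expected number of RR sets. The running time is then derived from Wald's equation, a lemma on the expected size of an RR set, and a bound from [12] on its expected generation cost.

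Two points need additional care. First, the sample threshold in that proof contains the term $\ln i_{\max}$. This grows like $\ln\ln(1/\varepsilon)$, so it is not $O(k\ln n+\ln(1/\delta))$ when $\varepsilon$ is extremely small. Second, old RR sets are scanned again in later iterations, and whether those iterations occur depends on the same sets. Wald's equation does not directly account for these repeated scans. Section 5 handles both points.

## 4 OUR ANALYSIS

### 4.1 Overview

Throughout this section, fix the sample size $\theta$, the parameter $a>0$, and a number $0<t\le1/14$. We give each size-$k$ set $S$ the weight

$$W(S)=(1+t)^{\Lambda_1(S)}\,(1-t)^{\Lambda_2(S)}\,(1-t^2)^{\Lambda_1(S^o)}.$$

The first two factors reward $S$ for doing better on $\mathcal R_1$ than on $\mathcal R_2$, and they offset each other in expectation. The third makes the expectation decay with $\theta$. We show that every fixed set has a small expected weight, while a weak certificate forces $W(S^*)$ to be at least $e^{-3a}$.

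### 4.2 Upper and Lower Bounds on the Weight

**Lemma 4.1.** *For every fixed set $S$, we have $\mathbb E[W(S)]\le e^{-t^2p\theta}$.*

*Proof.* Let $q=\sigma(S)/n$. The weight is a product of $2\theta$ independent nonnegative factors, one for each RR set. For a given RR set, let $I$ and $J$ indicate whether it meets $S$ and $S^o$, respectively. A set in $\mathcal R_1$ contributes $(1+tI)(1-t^2J)\le1+tI-t^2J$, and a set in $\mathcal R_2$ contributes $1-tI$. By (1) and $1+x\le e^x$,

$$\mathbb E[W(S)]\le(1+tq-t^2p)^\theta(1-tq)^\theta\le e^{-t^2p\theta}.\qquad\square$$

The lower bound is deterministic. It uses the usual greedy estimate [8] in the form given in [10, Section 5], which we reprove.

**Lemma 4.2.** *$\Lambda_1(S^o)\le B$ and $\Lambda_1(S^*)\ge\rho_kB$.*

*Proof.* For each $j$, an RR set that meets $S^o$ either meets $S_j$ or counts toward the marginal coverage of one of the $k$ nodes of $S^o$. This gives the first inequality.

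For $j<k$, the greedy choice gives $B\le\Lambda_1(S_j)+k(\Lambda_1(S_{j+1})-\Lambda_1(S_j))$. Equivalently, $B-\Lambda_1(S_{j+1})\le(1-1/k)(B-\Lambda_1(S_j))$. Applying this $k$ times gives the second inequality. $\square$

**Lemma 4.3.** *If $\alpha<\rho_k-7t$, then $W(S^*)\ge e^{-3a}$.*

*Proof.* Using $\sqrt{u+w}\le\sqrt u+\sqrt w$, then $\sqrt{2ax}\le tx+a/(2t)$ and $t\le1/4$, we have for all $x\ge0$

$$L(x)\ge x-\sqrt{2ax}\ge(1-t)x-\frac at,\qquad U(x)\le x+2a+\sqrt{2ax}\le(1+t)x+\frac at.$$

The hypothesis says that $L(\Lambda_2(S^*))<(\rho_k-7t)\,U(B)$. Since $0\le\rho_k-7t\le1$, it follows that

$$(1-t)\Lambda_2(S^*)\le(\rho_k-6t)B+2a/t.$$

Multiplying by $\frac{1+t}{1-t}\le1+3t\le\frac32$ yields

$$(1+t)\Lambda_2(S^*)\le(\rho_k-3t)B+3a/t. \tag{2}$$

Now $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Together with Lemma 4.2 and (2), this gives

$$\begin{aligned}
\ln W(S^*)&\ge t\big[(1-t)\Lambda_1(S^*)-(1+t)\Lambda_2(S^*)-2t\Lambda_1(S^o)\big]\\
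&\ge t\big[(\rho_k-t)B-(\rho_k-3t)B-3a/t-2tB\big]=-3a.\qquad\square
\end{aligned}$$

**Putting It Together.** If $\alpha<\rho_k-7t$, then the weights of all $\binom nk$ sets sum to at least $e^{-3a}$. Markov's inequality and Lemma 4.1 therefore give

$$\Pr[\alpha<\rho_k-7t]\le e^{3a}\sum_{|S|=k}\mathbb E[W(S)]\le\exp\big(K+3a-t^2p\theta\big). \tag{3}$$

## 5 APPLICATION TO OPIM-C

Let $D=k\ln n+\ln(1/\delta)$, and assume $\delta\le1/2$, so that $D\ge\ln2$. Then $K$, $k$ and $\theta_1$ are all $O(D)$. The only property of $i_{\max}$ that we use is

$$1\le i_{\max}\le2\log_2(2n/\varepsilon)\le4n/\varepsilon, \tag{4}$$

which remains true if $i_{\max}$ is increased by one.

As in [3], we regard $\mathcal R_1$ and $\mathcal R_2$ as prefixes of two sequences of RR sets drawn in advance. Thus $\alpha$ is defined at every size $\theta_i$, whether or not iteration $i$ is executed, and (3) applies without conditioning. Let $\Theta$ be the final size of each collection, so that OPIM-C generates $2\Theta$ RR sets.

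**Lemma 5.1.** *For $0<\varepsilon<1$ and $0<\delta\le1/2$, we have $\mathbb E[\Theta]=O\big(D/(\varepsilon^2p)\big)$.*

*Proof.* Set $\eta=\max\{\varepsilon,\frac1{9k}\}$ and $t=\eta/14$. Since

$$\Big(1-\frac1k\Big)^k\le e^{-1-1/(2k)}\le\frac1e\cdot\frac{2k}{2k+1}\le\frac1e-\frac1{9k},$$

we have $\rho_k-7t\ge\rho+\frac1{9k}-\eta\ge\rho-\varepsilon$. So an iteration that does not return has $\alpha<\rho_k-7t$.

Fix $y\ge\theta_1$, and let $i$ be the index with $y<\theta_i\le2y$. If $\Theta>2y$, then iteration $i$ did not return. By (3), this has probability at most $e^{K+3a-t^2py}$. Integrating over $y$,

$$\frac{\mathbb E[\Theta]}2\le\theta_1+\int_0^\infty\min\{1,e^{K+3a-t^2py}\}\,dy=\theta_1+\frac{K+3a+1}{t^2p}.$$

Finally, (4) and $1/\eta\le9k$ give

$$a\le\ln\frac{12n}{\delta\eta}+\ln\frac\eta\varepsilon\le O(D)+\frac\eta\varepsilon.$$

As $\eta\ge\varepsilon$, we obtain $(K+3a+1)/t^2=O\big(D/\eta^2+1/(\eta\varepsilon)\big)=O(D/\varepsilon^2)$. The lemma follows because $\theta_1=O(D)$ and $p\le1$. $\square$

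**Time Complexity.** We now obtain Theorem 6.4 of [10] by charging the work to nodes.

**Theorem 5.2.** *Let $0<\varepsilon<1$ and $0<\delta\le1/2$. Under the triggering model, with the costs of Section 2.1, the expected running time of OPIM-C is*

$$O\big((k\ln n+\ln(1/\delta))(n+m)\varepsilon^{-2}\big).$$

*The same holds if $i_{\max}$ is increased by one.*

*Proof.* Let $N_{i,v}$ be the number of the $2\theta_i$ RR sets of iteration $i$ that contain $v$. If executed, this iteration takes time

$$O\Big(kn+\sum_v(1+d_v)N_{i,v}\Big).$$

Indeed, the sum pays for generating all the sets and computing $\Lambda_2(S^*)$. It also pays for listing the sets that contain each node and for updating the marginal coverages, since each set is removed at most once. Each of the $k+1$ greedy prefixes needs a further $O(n)$ time to find the $k$ largest marginal coverages by linear-time selection.

By (1), $N=N_{i,v}$ is binomial with mean $\mu=2\theta_i\sigma(\{v\})/n\in(0,2\theta_ip]$ and variance at most $\mu$. We always have $N\le2\mu+(N-\mu)^2/\mu$, because $N>2\mu$ implies $(N-\mu)^2/\mu\ge N-\mu$. Hence, if $A_i$ is the event that iteration $i$ is executed,

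$$\mathbb E[N_{i,v}\mathbf 1_{A_i}]\le4p\,\theta_i\Pr[A_i]+1.$$

Now sum over $v$ and $i$, using $\sum_v(1+d_v)=n+m$ and $\sum_i\theta_i\mathbf 1_{A_i}\le2\Theta$. The expected running time is

$$O\big((n+m)(p\,\mathbb E[\Theta]+k\,i_{\max})\big).$$

Lemma 5.1 gives $p\,\mathbb E[\Theta]=O(D/\varepsilon^2)$, and (4) gives $k\,i_{\max}=O(k\ln n+k/\varepsilon)=O(D/\varepsilon)$. $\square$

**Discussions.** The quantity $\sigma(S^*)$ is never estimated, and the proof does not use the fact that $L$ and $U$ are valid confidence bounds. The term $\frac1{9k}$ in $\eta$ serves only to absorb the $\ln\ln(1/\varepsilon)$ term noted in Section 3. For $\varepsilon\ge2^{-n}$, say, one can simply take $t=\varepsilon/14$. The hypothesis $\delta\le1/2$ is used only to ensure $D\ge\ln2$, so it can be dropped when $n\ge2$.

## 6 RELATED WORK

Kempe et al. [7] formulate influence maximization, and Borgs et al. [1] introduce RR sets. TIM [12] and IMM [11] obtain time bounds of the form in Theorem 5.2 by first estimating a lower bound on the optimum. Chen [3] identifies and repairs a dependence issue in the analysis of IMM. The closest work to ours is [10], to which the algorithm, the theorem and Lemma 4.2 are due. Later algorithms build on its two-sample scheme [4, 5], but we are not aware of an earlier analysis of its stopping rule that avoids estimating the spread of the selected set.

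Recently, Seddighin [9] and Zhang [15] have removed the factor $k$ from the running time of influence maximization. Zhang's bound for the independent cascade model is $O((n+m)\varepsilon^{-3}\log(2n/\delta))$. These results concern different algorithms and do not bound the running time of OPIM-C. Charging the cost of RR sets node by node is standard, and appears in various forms in [1, 9, 12, 15].

Comparing two samples in place of estimating a mean is the symmetrization idea of Vapnik and Chervonenkis [13]. Catoni [2] develops exponential inequalities with such a second sample, and Zhivotovskiy and Hanneke [16] give shifted symmetrization lemmas. Our weight applies Chernoff's exponential-moment method to this comparison, in the product form familiar from betting arguments [14]. What we add is the observation that the validation sample of OPIM-C can serve as the second sample, together with a weight that captures its whole stopping test.

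## 7 CONCLUSION

We have proved the running-time theorem for OPIM-C by showing that a failed test forces one explicit weight to be large, and that such weights are small in expectation. The argument separates the efficiency of the algorithm from its accuracy. It would be interesting to see whether similar weights shorten the analyses of other algorithms that select on one sample and validate on another.

## A NOTE ON THE APPROXIMATION GUARANTEE

This appendix is not needed for Theorem 5.2. It condenses the arguments of [10, 11], and we claim no novelty for them.

Let $\theta_{\max}=\theta_0n/(\varepsilon^2k)$. The correctness argument in [10] takes the last iteration to have at least $\theta_{\max}$ sets in each collection. The printed loop doubles only $i_{\max}-1$ times before that iteration, which ensures only $\theta_{\max}/2$. Increasing $i_{\max}$ by one, also in the definition of $a$, supplies the intended size.

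**Proposition A.1.** *With $i_{\max}$ increased by one, OPIM-C returns a $(1-1/e-\varepsilon)$-approximation with probability at least $1-\delta$. With $i_{\max}$ as printed, the same holds with the ratio $1-1/e-\sqrt2\,\varepsilon$.*

*Proof.* We may assume $\varepsilon<\rho$. We use the Chernoff bounds [6, Theorem 2.1]: for a binomial $N$ with mean $\mu>0$ and any $\lambda>0$,

$$\Pr[N\ge\mu+\lambda]\le e^{-\lambda^2/(2\mu+2\lambda/3)},\qquad\Pr[N\le\mu-\lambda]\le e^{-\lambda^2/(2\mu)}.$$

Call a size-$k$ set $S$ *bad* if $\sigma(S)<(\rho-\varepsilon)\sigma(S^o)$.

*Sets that pass the test.* If $L(N)>\mu$, then $\lambda=N-\mu$ is positive, and squaring gives $\lambda^2>a(2\mu+2\lambda/3)$. Similarly, $U(N)<\mu$ gives $\mu-N>\sqrt{2a\mu}$. Each event therefore has probability at most $e^{-a}$.

At each size $\theta_i$, apply the first bound to $\Lambda_2(S^*)$ conditionally on $\mathcal R_1$, and the second to $\Lambda_1(S^o)$. Recall that $B\ge\Lambda_1(S^o)$ and that $U$ is increasing. Except with probability $2i_{\max}e^{-a}=2\delta/3$, all iterations satisfy

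$$L(\Lambda_2(S^*))\le\theta_i\sigma(S^*)/n\quad\text{and}\quad U(B)\ge\theta_ip.$$

In that case no bad set passes the test.

*The last iteration.* Suppose that its sample size is $\theta\ge\theta_{\max}$, and put

$$M=\theta p,\qquad\ell=\ln(6/\delta),\qquad\lambda_1=\sqrt{2\ell M},\qquad\lambda_2=\sqrt{2\rho(K+\ell)M}.$$

Since $p\ge k/n$, we have $M\ge\theta_0/\varepsilon^2$, and so $\varepsilon M\ge\sqrt{\theta_0M}=\rho\lambda_1+\lambda_2$. Except with probability $e^{-\ell}$, we have $\Lambda_1(S^o)\ge M-\lambda_1$. Lemma 4.2 then gives

$$\Lambda_1(S^*)\ge\rho(M-\lambda_1)\ge(\rho-\varepsilon)M+\lambda_2.$$

A fixed bad set has mean coverage $\mu<(\rho-\varepsilon)M$, so $2\mu+2\lambda_2/3\le2\rho M$. Its coverage therefore reaches $(\rho-\varepsilon)M+\lambda_2$ with probability at most $e^{-K-\ell}$. By a union bound, the last iteration selects a bad set with probability at most $2e^{-\ell}=\delta/3$. This proves the first claim.

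If only $\theta\ge\theta_{\max}/2$ is known, the argument for the last iteration applies with $\sqrt2\,\varepsilon$ in place of $\varepsilon$. This proves the second claim. $\square$
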